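# The exact efficiency gain from time-smoothing counterfactual curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequentially doubly robust estimator of a counterfactual curve is known to be asymptotically normal and efficient when the number of time points $\tau$ is fixed and outcomes are measured with probability bounded away from zero. In that setting time-smoothing has no first-order benefit. We let $\tau$ grow with the sample size $n$, and let the measurement probability $\pi$ be as small as $1/\tau$. For a curve of Hölder smoothness $\beta\ge1$, we construct an estimator whose error is a root-$n$ Gaussian process plus a term bounded by an explicit deterministic margin. A matching local minimax bound shows that the process and the margin are jointly optimal, constants included, for simultaneous confidence bands of any continuous shape. The estimator is asymptotically Gaussian at rate root-$n$ when $\pi\tau\gg n^{1/(2\beta)}\log n$, with variance strictly below the fixed-$\tau$ efficiency bound, and this threshold cannot be lowered. The results allow modified treatment policies, censoring, history-dependent measurement, and feedback from outcomes to later treatment.

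## 1 Introduction

The generalized g-formula (Robins, 1986) identifies the mean outcome at each follow-up time under a longitudinal modified treatment policy (Díaz et al., 2023). Together these means form a counterfactual curve. In health records the time grid is fine and few patients have an outcome recorded at any one time, so a useful estimator has to share information across times.

One way to share information is a parametric model for the curve (Smith et al., 2024; McGrath et al., 2025; Gao et al., 2026). Susmann et al. (2025) avoid such a model by pooling over time the regressions of the sequentially doubly robust (SDR) estimator (Luedtke et al., 2017; Rotnitzky et al., 2017). Díaz (2026) extends their construction to self-censored outcomes. Theorem 1 of Susmann et al. gives asymptotic normality and local minimax efficiency for fixed $\tau$ and bounded inverse probability weights. Its limit is the same with or without pooling, and it does not cover rarely measured outcomes. It therefore leaves open how much time-smoothing can gain.

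The closest answers come from problems without treatment. For the mean of functional data, Cai and Yuan (2011) and Zhang and Wang (2016) describe the transition from sparse to dense sampling, and Cai and Hu (2024) construct bands across it. Berger et al. (2023) obtain sup-norm minimax rates for fixed designs, including the threshold $n^{1/(2\beta)}\log n$, and a central limit theorem in the dense case. Exact sup-norm constants are known for regression with independent errors and related models (Korostelev, 1993; Donoho, 1994a; Korostelev and Nussbaum, 1999; Gaïffas, 2007). Those models have no subject-level process.

We extend both conclusions of the theorem of Susmann et al., the limit law and the efficiency bound, to growing $\tau$ and vanishing $\pi$. For fixed $\tau$ our estimator reduces to theirs. For growing $\tau$ we determine the best attainable simultaneous coverage, across the entire transition from sparse to dense measurement. To our knowledge, this exact bound is new even for functional data without treatment or confounding.

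Several ingredients are borrowed. Smoothing doubly robust pseudo-outcomes follows Kennedy et al. (2017). The choice of weights by optimal recovery is due to Donoho (1994a,b), and the prior with independent signs is Korostelev's. The main new step is a lower bound showing that the semiparametric error and the smoothing error add, even though perturbing one outcome changes every later point of the curve.

Section 2 defines the parameter. Section 3 presents the estimator and the theorems, and Section 4 gives examples. Proofs are in the Supplemental Material.

## 2 Notation, target parameter, and identification

We observe $n$ independent copies of $X=(L_1,A_1,\dots,L_\tau,A_\tau,L_{\tau+1})$. Here $A_t=(Z_t,C_t,R_t)$ consists of the treatment, an indicator of remaining under follow-up, and an indicator that the outcome $Y_{t+1}\in[0,1]$ is measured. The covariates $L_{t+1}$ include $R_tY_{t+1}$. After censoring or a terminal event, all variables are frozen at constants, with $R_t=1$ and $Y_{t+1}=0$, and the policy leaves them unchanged. Both $\tau$ and the law $P$ of $X$ may depend on $n$.

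### 2.1 Notation

Let $H_t$ be the history before $A_t$. Put $\mathcal F_t=\sigma(H_t,Z_t,C_t)$, with $\mathcal F_0$ trivial and $\mathcal F_{\tau+1}=\sigma(X)$. We write $E$ for expectation under $P$, $Qf=\int f\,dQ$, and $\mathbb P_n$ for the empirical distribution. For random variables, $\|\cdot\|_q$ is the $L_q(P)$ norm and $\|\cdot\|=\|\cdot\|_2$. For vectors, $\|\cdot\|_q$ is the $\ell_q$ norm. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ or $t$.

### 2.2 Counterfactual curves

Fix a deterministic policy $d$. For a function $f$ of $(H_t,Z_t,C_t)$, let $f^d$ be its value when $(Z_t,C_t)$ is replaced by $(d(Z_t,H_t),1)$. We assume positivity: there is an $\mathcal F_t$-measurable $w_t\ge0$ such that
$$E[w_tf\mid H_t]=E[f^d\mid H_t]\quad\text{for all bounded }f.$$
This is the usual treatment density ratio times the censoring weight. The product $W_t=\prod_{s\le t}w_s$ is a martingale with $W_0=1$. Define
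$$g_t=P(R_t=1\mid\mathcal F_t),\qquad \mu_t=E[Y_{t+1}\mid R_t=1,\mathcal F_t],$$
$$m_{t,t}=\mu_t,\qquad m_{t,s}=E[m^d_{t,s+1}\mid\mathcal F_s]\quad(0\le s<t).$$
The curve is $\theta_P(t)=m_{t,0}=E[W_t\mu_t]$, for $t=1,\dots,\tau$. Under the identification assumptions used by Susmann et al. (2025), it is the counterfactual mean of $Y_{t+1}$. They index it by $t+1$.

## 3 Efficient estimation with many time points

We first split the influence function of the SDR estimator into two parts. We then construct a smoother that treats the second part optimally, and finally state the limit law and the efficiency bound.

### 3.1 Sequentially doubly robust estimator

The uncentered efficient influence function of $\theta_P(t)$ is $\varphi_t=\psi_t+\zeta_t$, where
$$\psi_t=m_{t,1}^d+\sum_{s=1}^{t-1}W_s(m^d_{t,s+1}-m_{t,s}),\qquad \zeta_t=W_t\frac{R_t}{g_t}(Y_{t+1}-\mu_t).$$
The $\zeta_t$ are martingale differences. Write $v_t=E\zeta_t^2$.

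The SDR estimator is $\hat\theta(t)=\mathbb P_n\hat\varphi_t$. Hats denote cross-fitted estimates, with a fixed number of folds of comparable size. The fits may be pooled over time. All fitting, including any isotonic calibration, is done outside the evaluation fold.

For fixed $\tau$, bounded weights, and products of nuisance errors of order $o_P(n^{-1/2})$, Theorem 1 of Susmann et al. states that $\sqrt n(\hat\theta-\theta_P)\rightsquigarrow N(0,\Sigma)$, with $\Sigma=\operatorname{Cov}(\varphi)$ the efficiency bound. Its diagonal is
$$\Sigma_{tt}=\operatorname{Var}(\psi_t)+v_t.\tag{1}$$
When outcomes are measured with probability of order $\pi$, the term $v_t$ is of order $1/\pi$. Pooling the regressions does not reduce it.

We work under the following conditions, for some sequence $\pi=\pi_n\in(0,1]$.

**A1 (Overlap).** $g_t\ge c\pi$ almost surely, $\pi\tau\ge c$, $\tau\le n^C$, and $\sup_nEW_\tau^q<\infty$ for each $q$.

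**A2 (Regularity in time).** For $s<t$, $E[W_t(\mu_t-\mu_s)^2]\le C\{(t-s)/\tau\}^c$. There are continuous functions $\sigma>0$ on $[0,1]$ and $\Gamma$ on $[0,1]^2$ such that, uniformly in $s$ and $t$,
$$\pi v_t=\sigma^2(t/\tau)+o(1),\qquad \operatorname{Cov}(\psi_s,\psi_t)=\Gamma(s/\tau,t/\tau)+o(1).$$

These conditions allow unbounded weights, a bounded expected number of measurements per subject, and trajectories with jumps. No Markov property is assumed. We write $G$ for the centered Gaussian process with covariance $\Gamma$.

### 3.2 Time-smoothed estimator

Fix $\beta\ge1$ and $M>0$, and put $p=\lceil\beta\rceil-1$ and $\gamma=\beta-p$. Let $\mathcal H$ be the set of functions $f:\mathbb R\to\mathbb R$ whose seminorm $\sup_{x\neq y}|f^{(p)}(x)-f^{(p)}(y)|/|x-y|^\gamma$ is at most one. With $N=n\pi\tau$, define
$$\ell=\min\Big\{\log\tau,\frac{\log N}{2\beta+1}\Big\},\qquad r_n=\min\Big\{\Big(\frac{\ell}{n\pi}\Big)^{1/2},\Big(\frac\ell N\Big)^{\beta/(2\beta+1)}\Big\},\qquad s_n=n^{-1/2}+r_n.$$
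The rate of estimation will be $s_n$. Our class of curves is
$$\Theta(M,\delta)=\Big\{\theta:\ \max_t|\theta(t)-M\tau^{-\beta}f(t)|\le\delta s_n\text{ for some }f\in\mathcal H\Big\}.$$
Thus $\Theta(M,0)$ is the usual Hölder class in rescaled time $t/\tau$. A tolerance $\delta\to0$ admits departures that are negligible next to the estimation error.

For $z>0$ and an integer interval $I\ni0$, define
$$\Omega_I(z)=\sup\Big\{f(0):f\in\mathcal H,\ \sum_{j\in I}f(j)^2\le z^2\Big\},\qquad \Omega=\Omega_{\mathbb Z},\qquad b(z)=\lceil z^{2/(2\beta+1)}\rceil.$$
The *margin* at $u\in[0,1]$ is
$$\rho_n(u)=M\tau^{-\beta}\,\Omega\{z_n(u)\},\qquad z_n(u)=\frac{\tau^\beta\sigma(u)}{M}\sqrt{\frac{2\ell}{n\pi}}.\tag{2}$$
Lemma 1 shows that $\rho_n\asymp r_n$.

For finitely supported weights $k$, let $\operatorname{bias}(k)=\sup_{f\in\mathcal H}|\sum_jk_jf(j)-f(0)|$. Let $k_{z,I}$ be a fixed minimizer of the convex function $\operatorname{bias}(k)+z\|k\|_2$ over weights supported on $I$.

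> **Algorithm 1: Time-smoothed SDR estimator.** The inputs are $\beta$, $M$ and an integer $K\ge\beta$.
>
> 1. Compute $\hat\theta(t)$ and $\hat\zeta_t$ for all $t$.
> 2. Divide the times into $K$ consecutive blocks of nearly equal length. Let $\hat v(t)$ be the average of $\mathbb P_n\hat\zeta_s^2$ over the block containing $t$. Put $\hat\ell=\min\{\log\tau,\ \log_+(n\tau/\hat v(1))/(2\beta+1)\}$.
> 3. For each $t$, let $\hat z$ be $\tau^\beta M^{-1}\{2\hat\ell\hat v(t)/n\}^{1/2}$, rounded up to an integer power of $1+1/K$. Put $\hat b=b(\hat z)$.
> 4. If $[t-K\hat b,t+K\hat b]\subset[1,\tau]$, take $k=k_{\hat z,[-K\hat b,K\hat b]}$. Otherwise take $k=k_{\hat z/K,I}$, where $I$ is whichever of $[0,K\hat b]$ and $[-K\hat b,0]$ fits. If neither fits, or if $\hat z=0$, take the unit mass at zero.
> 5. Return $\tilde\theta(t)=\sum_jk_j\hat\theta(t+j)$.

The algorithm needs no further regressions and does not use $\pi$. If $\tau$ is fixed and $\hat v=O_P(1)$, then $\hat z\to0$ in probability. Lemma 1(b) then gives $\tilde\theta=\hat\theta$ with probability tending to one, whether or not the curve is smooth. The fixed-$\tau$ theory therefore carries over unchanged, and from now on we let $\tau\to\infty$.

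### 3.3 Limit law and efficiency bound

To obtain locally uniform results, we draw the data from a law $Q=Q_n$ close to $P$. The choice $Q=P$ is allowed. Nuisance functions without hats always refer to $P$. Put $\hat V_t=\hat W_tg_t/\hat g_t$.

**A3 (Nuisance estimation).** In each fold, $\hat\mu_t\in[0,1]$, $\max_t(\|\hat\psi_t\|_q+\|\hat V_t\|_q)=O_P(1)$ for each $q$, and
$$e_n:=\max_t\big\{\|\hat\psi_t-\psi_t\|+\|\hat V_t-W_t\|+\|W_t(\hat\mu_t-\mu_t)\|\big\}=o_P(\ell^{-1/2}),$$
$$\max_t|Q\hat\varphi_t-\theta_Q(t)|=o_P(s_n).$$

The last line is a product-rate condition. For $Q=P$, conditioning successively on $\mathcal F_t,\dots,\mathcal F_1$ gives the standard SDR identity (see Díaz et al., 2023)
$$P\hat\varphi_t-\theta_P(t)=\sum_{s=1}^tE\big[W_{s-1}(\hat w_{t,s}-w_s)(\check m_{t,s}-\hat m_{t,s})\big].$$
For $s<t$, here $\hat w_{t,s}=\hat w_s$, and $\check m_{t,s}$ is the true regression on $\mathcal F_s$ of the estimated pseudo-outcome at step $s+1$. For $s=t$, $\hat w_{t,t}=\hat w_tg_t/\hat g_t$ and $\check m_{t,t}=\mu_t$. Only the relative error of $\hat g_t$ enters. The sum need only be $o_P(s_n)$, which is weaker than $o_P(n^{-1/2})$ when outcomes are sparse.

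**Theorem 1 (Uniform expansion of the time-smoothed estimator).** *Assume A1–A3. Suppose that $\|dQ/dP-1\|_\infty\le\delta_n$ and $\theta_Q\in\Theta(M,\delta_n)$, where $\delta_n\to0$. Then $\sqrt n(\mathbb P_n-Q)\psi_{\lceil u\tau\rceil}\rightsquigarrow G(u)$ in $\ell^\infty(0,1]$, and $G$ has continuous paths. For each $\epsilon>0$ there is $K_0=K_0(\epsilon,\beta,\sigma)$ such that, for fixed $K\ge K_0$ and uniformly in $t$,*
$$\big|\tilde\theta(t)-\theta_Q(t)-(\mathbb P_n-Q)\psi_t\big|\le(1+\epsilon)\rho_n(t/\tau)+o_P(s_n).$$

The lower bound uses one more condition, which limits the influence of a single measurement on later outcomes.

**A4 (No dominant measurement).** $\max_{s,t}|E\psi_t\zeta_s|=o(\sqrt n\,s_n)$.

The left side is always bounded (Lemma 2). Hence A4 is automatic when $\sqrt n\,r_n\to\infty$.

Define the local model
$$\mathcal Q_n(\delta)=\Big\{Q:\ \|dQ/dP-1\|_\infty\le\delta,\ \ \theta_Q\in\Theta(M,\delta),\ \ \max_t|Q\varphi_t-\theta_Q(t)|\le\delta s_n\Big\}.$$
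The last restriction makes the lower bound stronger. It ensures that the nuisance functions of $P$ satisfy A3 throughout the model as $\delta\to0$, so the bound is not caused by difficult nuisance estimation.

For an estimator $\theta^*$ and a half-width function $B$, put
$$\operatorname{cov}_\delta(\theta^*,B)=\inf_{Q\in\mathcal Q_n(\delta)}Q^n\big\{|\theta^*(t)-\theta_Q(t)|\le B(t/\tau)\text{ for all }t\big\},$$
$$\mathcal C_n(B)=\Pr\big\{n^{-1/2}|G(u)|+\rho_n(u)\le B(u)\text{ for all }u\in[0,1]\big\}.$$

**Theorem 2 (Exact local minimax bound).** *Assume A1, A2 and A4, and let $\theta_P\in\Theta(\kappa M,o(1))$ for some $\kappa<1$. Let the functions $B_n/s_n$ be equicontinuous on $[0,1]$. For all $\epsilon,\delta>0$,*
$$\sup_{\theta^*}\operatorname{cov}_\delta(\theta^*,B_n)\le\mathcal C_n(B_n+\epsilon s_n)+o(1).\tag{3}$$
*If $\delta_n\to0$ and A3 holds along every sequence in $\mathcal Q_n(\delta_n)$, then for all sufficiently large fixed $K$,*
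$$\operatorname{cov}_{\delta_n}(\tilde\theta,B_n)\ge\mathcal C_n(B_n-\epsilon s_n)-o(1).\tag{4}$$
*If $\delta_n\to0$ slowly enough, (3) also holds with $\delta=\delta_n$, so the two bounds concern the same model.*

The efficiency bound $N(0,\Sigma/n)$ is thus replaced by the error profile $n^{-1/2}|G|+\rho_n$.

**Corollary 1 (The gain from time-smoothing).** *Under the conditions of Theorems 1 and 2, the following hold for large $K$.*

1. *If $\pi\tau/(n^{1/(2\beta)}\log n)\to\infty$, then $\sqrt n(\tilde\theta-\theta_Q)\rightsquigarrow G$. The term $v_t$ in (1) is removed entirely.*
2. *If this ratio is bounded, no estimator has the limit $G$ along every sequence in $\mathcal Q_n(\delta)$. If the ratio tends to zero, no estimator is root-$n$ consistent in sup-norm along every such sequence.*
3. *If $\tau^{2\beta}\log\tau=o(n\pi)$, then $\rho_n=\sigma\{2\log\tau/(n\pi)\}^{1/2}$ for large $n$, and the unsmoothed estimator $\hat\theta$ is already optimal.*
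4. *If $\beta=1$ and $z_n\to\infty$, then $\rho_n(u)\sim\{M\sigma^2(u)\log N/N\}^{1/3}$.*

The theorems also yield an optimal uniform confidence band. Let $c_\alpha$ be the $1-\alpha$ quantile of $\sup|G|$. Estimate it by $\hat c_\alpha$, the corresponding quantile of the Gaussian multiplier bootstrap for the $K$ centered variables $\hat\psi_{\lceil j\tau/K\rceil}$. Put $\hat\rho(t)=M\tau^{-\beta}\Omega_{[-K\hat b,K\hat b]}(\hat z)$.

**Corollary 2 (Optimal bands).** *Under the same conditions, for each $\epsilon>0$ and large $K$, the band*
$$\tilde\theta(t)\pm\big\{(1+\epsilon)\hat\rho(t)+n^{-1/2}(\hat c_\alpha+\epsilon)\big\}$$
*has asymptotic coverage at least $1-\alpha$. With probability tending to one, its half-width is at most $\rho_n+n^{-1/2}c_\alpha+C\epsilon s_n$. No band of half-width at most $\rho_n+n^{-1/2}c_\alpha-\epsilon s_n$ has asymptotic coverage $1-\alpha$ uniformly over $\mathcal Q_n(\delta)$.*

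## 4 Examples

The conditions allow an intervention at every time point. Let $S_t$ be an $\mathcal F_t$-measurable state that includes treatment and censoring status, and that changes at each step with conditional probability at most $C/\tau$. Suppose that $w_t\le C$ always, and that $w_t\le1+C/\tau$ when the state does not change. A policy that prevents treatment discontinuation has this form when the hazards are bounded. Finally, let $\mu_t=\mu(t/\tau,S_t)$, with $\mu$ uniformly Lipschitz in its first argument.

For $t\ge2$ we then have $E[w_t^q\mid\mathcal F_{t-1}]\le1+C_q/\tau$, which gives the moment condition in A1. Also $E[W_t1\{S_t\ne S_{t-1}\}]\lesssim1/\tau$, so $E[W_t|\mu_t-\mu_s|]\lesssim(t-s)/\tau$. This gives the first part of A2. It also shows that the curve is automatically Lipschitz in this setting.

To see the size of the gain, take $\beta=2$. Suppose first that $\tau=n$ and each subject has a bounded expected number of measurements. The SDR standard error $(\Sigma_{tt}/n)^{1/2}$ then does not tend to zero, while $\tilde\theta$ converges uniformly at rate $(\log n/n)^{2/5}$. Suppose instead that $\pi=1/2$ and $\tau\asymp n^{1/3}$. Smoothing then lowers the asymptotic variance from $\Gamma(u,u)+2\sigma^2(u)$ to $\Gamma(u,u)$.

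## 5 Discussion

Time-smoothing acts on one part of the influence function. It replaces the measurement noise $\zeta_t$ by the margin $\rho_n$. It cannot reduce the contribution of $\psi_t$, which reflects variation between subjects and the adjustment for confounding. Theorem 2 shows that no estimator can trade one of these errors against the other.

The results have limits. Some restriction on the curve is needed to improve on (1), and our estimator takes $\beta$ and $M$ as inputs. Honest inference cannot in general adapt to such constants (Low, 1997). The lower bound is proved for a vanishing tolerance $\delta_n$ and is not claimed for $\delta=0$. Condition A1 excludes policies whose cumulative weights have moments growing exponentially in $\tau$. All results are asymptotic, and we have not studied finite-sample performance.

# Supplemental Material

## S1 Optimal recovery on a grid

In this section $b=b(z)$, and implicit constants depend only on $\beta$ unless stated otherwise.

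**Lemma 1.** *Let $I\ni0$ be an integer interval with at least $(p+1)b$ points.*

*(a) $\Omega(z)$ is nondecreasing and $\Omega(z)/z$ is nonincreasing. Moreover, $\Omega_I(z)\asymp\Omega(z)\asymp zb^{-1/2}\asymp\min\{z,z^{2\beta/(2\beta+1)}\}$.*

*(b) For finite $I$, the minimizer $k=k_{z,I}$ exists and satisfies $\operatorname{bias}(k)+z\|k\|_2=\Omega_I(z)$. Also $\sum k_j=1$, $|k_j|\lesssim b^{-1}$, and $|k_j-k_{j+1}|\lesssim b^{-2}$ for $j,j+1\in I$. For $z$ below a constant $z_0>0$, $k$ is the unit mass $\delta_0$ and $\Omega(z)=z$.*

*(c) For $I=[-Kb,Kb]$ there is $f\in\mathcal H$, supported in that interval, with $\sum f(j)^2\le z^2$ and $f(0)\ge\Omega_I(z)/(1+CK^{-\gamma})$. Hence $\Omega(z)\le\Omega_I(z)\le(1+CK^{-\gamma})\Omega(z)$.*

*(d) Let $f_0\in\kappa\mathcal H$, with $\kappa<1$, and let $\eta>0$. There are constants $A$ and $c_0\in(0,1)$, depending only on $(\beta,\kappa,\eta)$, with the following property. For every $z$ and integer $t$ there are functions $e,f$, supported in the window $[t-Ab,t+Ab]$ and bounded by $A\Omega(z)$, such that*
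$$e(t)=0,\qquad f(t)\ge(1-\eta)\Omega(z),\qquad \sum_j f(j)^2\le z^2,$$
*and $f_0+e\pm f$ and $f_0-c_0e/(1-c_0)$ belong to $\mathcal H$. If one of these three modifications is made in each of several windows, separated by at least $A$ times the largest window length, the result belongs to $\mathcal H$.*

*Proof.* We first show that every $f$ feasible for $\Omega_I(z)$ satisfies
$$|f^{(i)}|\lesssim b^{\beta-i}\quad\text{on the convex hull of }I,\qquad 0\le i\le p.\tag{5}$$
Any $x$ in the hull lies within $O(b)$ of a block of $(p+1)b$ consecutive points of $I$. Split the block into $b$ progressions of step $b$. On one of them, $\sum f(j)^2\le z^2/b\le b^{2\beta}$. The Taylor polynomial of $f$ at $x$ is therefore $O(b^\beta)$ at $p+1$ points spaced $b$ apart. Lagrange interpolation gives (5).

(a) The monotonicity claims hold because $\mathcal H$ is convex and contains zero. By (5), $\Omega\le\Omega_I\lesssim\min(z,b^\beta)\asymp zb^{-1/2}$. For the reverse bound take $czb^{-1/2}\chi(\cdot/b)$, where $\chi$ is a fixed smooth bump.

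(b) Let $F\subset\mathbb R^I$ be the set of restrictions of functions in $\mathcal H$. It is convex and symmetric. It contains a cube $[-z_0,z_0]^I$, as one sees by adding narrow smooth bumps at the integers.

For two convex sets with a common interior point, the support function of the intersection is the infimal convolution of their support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). Apply this to $F$ and the Euclidean ball of radius $z$, at the vector $\delta_0$. This proves existence and the identity. Since $\mathcal H$ contains all constants, finite bias forces $\sum k_j=1$.

Let $y$ maximize $y_0$ over the closure of the intersection. Equality holds in
$$y_0=\langle\delta_0-k,y\rangle+\langle k,y\rangle\le\operatorname{bias}(k)+z\|k\|_2,$$
so $k=\|k\|_2\,y/z$. Moreover $\|k\|_2\le\Omega_I(z)/z\lesssim b^{-1/2}$. For $z\le1$ this already gives the bounds on $k$. For $z>1$ they follow from $z\asymp b^{\beta+1/2}$, $|y_j|\lesssim b^\beta$ and $|y_j-y_{j+1}|\lesssim b^{\beta-1}$.

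Finally, any $k$ satisfies $\operatorname{bias}(k)+z\|k\|_2\ge z+(z_0-z)\|k-\delta_0\|_1$. Thus $\delta_0$ is the only minimizer for $z<z_0$. A narrow bump of height $z$ shows that $\Omega(z)=z$ in that range.

(c) Take a nearly optimal $f$ for $\Omega_I(z)$. Multiply it by $\chi_K=\chi(\cdot/Kb)$, where $\chi$ is smooth and supported in $[-1,1]$, with $0\le\chi\le1=\chi(0)$. On the hull of $I$, (5) shows that the increments of $f^{(p)}\chi_K$ are at most
$$|x-y|^\gamma+Cb^\gamma\min\{1,|x-y|/(Kb)\}\le(1+CK^{-\gamma})|x-y|^\gamma.$$
Each other term in Leibniz's formula has supremum $O(b^\gamma/K)$ and Lipschitz constant $O(b^{\gamma-1}/K)$. Its $\gamma$-Hölder constant is therefore $O(1/K)$. The product and its derivatives vanish at the endpoints, so the bound extends to $\mathbb R$. Now divide by $1+CK^{-\gamma}$.

(d) Take $t=0$. For $z$ below a constant depending on $\kappa$, take $e=0$ and let $f$ be a narrow bump of height $z$, whose seminorm is at most $1-\kappa$. For the remaining $z$ we have $\Omega(z)\asymp b^\beta$, with constants depending on $\kappa$. Take $f$ from (c), with $K$ large.

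We choose $e$ so that $f_0+e$ is a polynomial near zero. Let $T$ be the Taylor polynomial of $f_0$ at zero, of degree $p$. Let $\chi$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $e_r=\chi(\cdot/r)(T-f_0)$. By Taylor's theorem, $e_r$ has seminorm $O(1)$ and $|e_r^{(p)}|\lesssim r^\gamma$. Let $e$ be the average of $e_r$ over $r=8^ir_0$, $0\le i<J$.

Fix $x,y$, and consider the increment of $(f_0+e_r)^{(p)}$ between them.

- For $r<2|x-y|$, it exceeds $\kappa|x-y|^\gamma$ by at most $Cr^\gamma$. These excesses sum to $O(|x-y|^\gamma)$.
- For $r\ge2|x-y|$ and $|x|\notin(r/2,3r)$, the function $f_0+e_r$ equals $T$ on $[x,y]$ or equals $f_0$ there. There is no excess.
- At most one $r$ has $|x|\in(r/2,3r)$, and its excess is $O(|x-y|^\gamma)$.

So $f_0+e$ has seminorm at most $\kappa+C/J$, which is at most $(1+\kappa)/2$ for large $J$. It equals $T$ on $[-r_0,r_0]$. Take $r_0$ to be a large multiple of $Kb$.

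Now consider $f_0+e\pm f$. The Hölder condition holds for pairs inside $[-r_0,r_0]$, and for pairs outside the support of $f$. Any other pair is at least $r_0-Kb$ apart, and the slack $(1-\kappa)|x-y|^\gamma/2$ absorbs $|f^{(p)}|\le(2Kb)^\gamma$. Thus $f_0+e\pm f\in\mathcal H$. The function $e$ has seminorm at most 2, so we may take $c_0/(1-c_0)=(1-\kappa)/2$. The bounds on size and support follow from the construction.

For several windows, only pairs in two different windows need checking. Each modification has seminorm at most 2. If the windows have length at most $L$, the increment is at most $\kappa|x-y|^\gamma+4L^\gamma$. This is at most $|x-y|^\gamma$ for large $A$. ∎

From now on $b=b\{z_n(0)\}$, so that $b\{z_n(u)\}\asymp b\asymp\max\{1,\tau(\ell/N)^{1/(2\beta+1)}\}$. Lemma 1(a) and A1 give $\ell\to\infty$, $\log\tau\lesssim\ell\lesssim\log n$, and
$$\rho_n^2\asymp r_n^2\asymp\frac{\ell}{n\pi b},\qquad\log\frac\tau b=\ell+O(\log\ell),\qquad r_n\lesssim\frac b\tau,\qquad s_n\lesssim\Big(\frac{\log n}n\Big)^{1/3}.\tag{6}$$
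The last two bounds use $\beta\ge1$. Lemma 1(a) also shows that the functions $\rho_n/s_n$ are equicontinuous.

## S2 Probability bounds that do not depend on $\tau$

Write $U=O_*(B)$ if $\|U\|_q\le C_qB$ for each finite $q$. Call an event *rare* if its probability is $O(n^{-D})$ for every $D$. By Doob's inequality, $W^*=\max_tW_t=O_*(1)$.

We use three classical inequalities, each for $q\ge2$ and with constants depending on $q$. The first two are in Burkholder (1973), and the third is Garsia's lemma (Garsia, 1973).

- A martingale $S$ starting at zero, with differences $d_k$ and predictable variation $\langle S\rangle$, satisfies $\|S\|_q\asymp\|\langle S\rangle^{1/2}\|_q+\|\max|d_k|\|_q$.
- Nonnegative $\mathcal F_{k+1}$-measurable $U_k$ satisfy $\|\sum U_k\|_q\lesssim\|\sum E[U_k\mid\mathcal F_k]\|_q+\|\max U_k\|_q$.
- If $a_k\ge0$ is $\mathcal F_k$-measurable and $E[\sum_{k\ge j}a_k\mid\mathcal F_j]\le E[V\mid\mathcal F_j]$ for all $j$, then $\|\sum a_k\|_q\le q\|V\|_q$.

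**Lemma 2 (Moments).** *Assume A1 and A2.*

*(a) $\psi_t=O_*(1)$, $|E\psi_t\zeta_s|\lesssim1$, and $\|\psi_t-\psi_s\|\lesssim(|t-s|/\tau)^a$ for some $a>0$.*

*(b) Let $U_t=O_*(1)$ be $\mathcal F_t$-measurable, and let $k$ be deterministic. Then $\sum_t|k_tU_t|R_t/g_t$ is $O_*(\|k\|_1+\|k\|_\infty/\pi)$. Its $L_2$ norm is $\lesssim(\|k\|_1+\pi^{-1/2}\|k\|_2)\max_t\|U_t\|$.*

*Proof.* (a) Let $F$ be $\mathcal F_t$-measurable with $|F|\le1$. Define $m_t=F$, $m_k=E[m_{k+1}^d\mid\mathcal F_k]$, $\Delta_k=m_{k+1}^d-m_k$, and the martingale sum $\Psi(F)=\sum_{k=0}^{t-1}W_k\Delta_k$. Then
$$a_k:=W_kE[\Delta_k^2\mid\mathcal F_k]=E[W_{k+1}m_{k+1}^2\mid\mathcal F_k]-W_km_k^2.$$
Telescoping gives $E[\sum_{k\ge j}a_k\mid\mathcal F_j]\le E[W_tF^2\mid\mathcal F_j]$. So $V=\sum a_k$ is $O_*(1)$, and $EV\le EW_tF^2$.

The predictable variation of $\Psi(F)$ is at most $W^*V$, and its jumps are at most $2W^*$. Hence $\Psi(F)=O_*(1)$, and
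$$\|\Psi(F)\|^2\le E[W^*V]\le(E[W^{*2}V]\,EV)^{1/2}\lesssim(EW_tF^2)^{1/2}.$$
Apply this to $\psi_t-E\psi_t=\Psi(\mu_t)$ and to $\psi_t-\psi_s=E[W_t(\mu_t-\mu_s)]+\Psi(\mu_t-\mu_s)$.

Finally, $E\psi_t\zeta_s=0$ for $s\ge t$. For $s<t$, $|E\psi_t\zeta_s|=|EW_s\Delta_s\zeta_s|\le EW_s^2$.

(b) The conditional means sum to $\sum|k_tU_t|$. The $q$th moments of the summands add to at most $C_q\|k\|_1(\|k\|_\infty/\pi)^{q-1}$. The second inequality above gives the first claim. For the second claim, subtract the conditional means and use orthogonality. ∎

**Lemma 3 (Second-order expansion).** *Assume A1. Let $Q$ have a positive density $D$ with respect to $P$. Put $D_k=E[D\mid\mathcal F_k]$ and $u_k=D_{k+1}/D_k-1$. If $|u_k|\le\nu\le1/2$ and $\sum_kE[u_k^2\mid\mathcal F_k]\le\nu^2$ almost surely, then $\max_t|\theta_Q(t)-Q\varphi_t|\lesssim\nu^2$.*

*Proof.* Let $E^d$ denote expectation in the following experiment. At step $k$, draw the new variables in $\mathcal F_{k+1}$ from their conditional law under $P$, and record $u_k$. Then replace $(Z_{k+1},C_{k+1})$ by its policy value and continue.

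The modified history at step $k$ has density $W_k$ with respect to $P$. The almost sure bounds therefore still hold, and the $u_k$ are martingale differences under both $E$ and $E^d$. Put $\mathcal E_t=\prod_{k<t}(1+u_k)$ and $S_t=\sum_{k<t}u_k$. Under either expectation, Doob's inequality bounds the second moment of $\max_k|\mathcal E_k-1|$ by $4(e^{\nu^2}-1)$. Also $\mathcal E_t-1-S_t=\sum_{k<t}(\mathcal E_k-1)u_k$. Thus, in $L_2$ under either law,
$$\mathcal E_t-1=O(\nu),\qquad \mathcal E_t-1-S_t=O(\nu^2).$$

Let $\mu_t^Q$ and $g_t^Q$ be the nuisance functions under $Q$. They satisfy $|\mu^Q_t-\mu_t|\le2\nu$ and $|g_t^Q/g_t-1|\le\nu$. Consequently,
$$\theta_Q(t)=E^d[\mathcal E_t\mu_t^Q]=\theta_P(t)+E^d[S_t\mu_t]+E[W_t(\mu_t^Q-\mu_t)]+O(\nu^2),$$
$$\begin{aligned}Q\varphi_t&=E[\mathcal E_t\psi_t]+E\big[\mathcal E_tW_t(g_t^Q/g_t)(\mu_t^Q-\mu_t)\big]\\&=\theta_P(t)+E[S_t\psi_t]+E[W_t(\mu_t^Q-\mu_t)]+O(\nu^2).\end{aligned}$$
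The linear terms agree, because $E^d[u_k\mu_t]=E[W_ku_k(m^d_{t,k+1}-m_{t,k})]=E[u_k\psi_t]$ for $k<t$. ∎

**Lemma 4 (Concentration and chaining).**

*(a) If $dQ/dP\le2$, $U=O_*(B)$ and $0<x\lesssim\log n$, then for every $D$,*
$$Q^n\big\{|(\mathbb P_n-Q)U|>(2x\,QU^2/n)^{1/2}+Bn^{-5/6}\big\}\le2e^{-x}+O(n^{-D}).$$

*(b) Suppose a process $V$ on $\{1,\dots,\tau\}$ satisfies, uniformly in $s,t$ and $0<x\le2\log\tau$,*
$$\Pr\big\{|V(t)-V(s)|>C(|t-s|/\tau)^a\sqrt x+\lambda\big\}\le2e^{-x}+o(1/\tau).$$
*Then $\max_{|t-s|\le\delta\tau}|V(t)-V(s)|=O_P(\delta^{a/2}+\lambda\log\tau)$ for any sequence $\delta\to0$.*

*Proof.* (a) Truncate $U$ at $Bn^{1/12}$ and apply Bernstein's inequality. The truncation changes the sample only on a rare event, and changes the mean by $O(Bn^{-D})$. For a given $D$, only finitely many moments are used.

(b) Use $x=2\log(\tau/2^j)$ for each dyadic interval of length $2^j\le\delta\tau$. The total failure probability is $O(\delta)+o(1)$. Every interval of length at most $\delta\tau$ is a union of dyadic intervals, with at most two of each length. Sum the bounds over $j$. ∎

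## S3 Proof of Theorem 1

Implicit constants may depend on $K$, except where the dependence on $K$ is displayed.

**Step 1: the Gaussian process.** By Lemmas 2(a) and 4, with $\lambda=n^{-1/3}$, the process $\sqrt n(\mathbb P_n-Q)\psi_t$ is asymptotically equicontinuous in $t/\tau$. Its finite-dimensional laws converge by Lyapunov's theorem and A2. This proves the first assertion.

**Step 2: the tuning.** We have
$$|\hat\zeta_t-\zeta_t|\le\big(|\hat V_t-W_t|+W_t|\hat\mu_t-\mu_t|\big)R_t/g_t,\tag{7}$$
so $\pi\|\hat\zeta_t-\zeta_t\|^2\lesssim e_n^2$. By Lemma 2(b) and $\pi\tau\ge c$, a block average of $\pi\hat\zeta_t^2$ has $L_2$ norm $O_P(1)$. Apply Chebyshev's inequality conditionally on the training folds. It shows that $\pi\hat v(t)$ converges in probability to the block average of $\sigma^2$. Hence $\hat\ell/\ell\to1$ in probability.

With probability tending to one, all ratios $\hat z/z_n(t/\tau)$ therefore lie in $[1-\epsilon_K,1+\epsilon_K]$, where $\epsilon_K\to0$ as $K\to\infty$. Because of the rounding, the weights then belong to a deterministic list of bounded length. We may treat each member $k$ of the list as fixed.

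By Lemma 1(b), $\|k\|_1\lesssim1$, $\|k\|_2^2\lesssim1/b$ and $\|k\|_\infty\lesssim1/b$. The support of $k$ has length $O(b)=o(\tau)$. Write $(kU)_t=\sum_jk_jU_{t+j}$. By Lemma 2, Lemma 4(a) applies to the weighted sums below with $B=1+1/(\pi b)$. By (6), its additive term is $Bn^{-5/6}\lesssim n^{1/6}s_n^2=o(s_n)$.

**Step 3: nuisance estimation.** Condition on a training fold. By (7) and Lemma 2(b),
$$\|\{k(\hat\varphi-\varphi)\}_t\|\lesssim e_n\{1+(\pi b)^{-1/2}\}.$$
Apply Lemma 4(a) on the evaluation fold, with $x=2\log\tau\lesssim\ell$, and take a union bound over $t$. The centered empirical means are uniformly $O_P(e_n\sqrt\ell\,s_n)+o(s_n)=o_P(s_n)$.

Combine this with the last part of A3, the equicontinuity in Step 1, and $\sum k_j=1$. Uniformly in $t$,
$$\big|\tilde\theta(t)-\theta_Q(t)-(\mathbb P_n-Q)\psi_t\big|\le M\tau^{-\beta}\operatorname{bias}(k)+|(\mathbb P_n-Q)(k\zeta)_t|+o_P(s_n).\tag{8}$$

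**Step 4: interior times.** Orthogonality gives $Q(k\zeta)_t^2\le(1+o(1))\|k\|_2^2\sigma^2(t/\tau)/\pi$. Take a grid of spacing $\lceil b/\ell\rceil$. By (6), it has at most $e^{\ell+O(\log\ell)}$ points. Lemma 4(a) with $x=\ell+\sqrt\ell$ gives, simultaneously on this grid and with probability tending to one,
$$|(\mathbb P_n-Q)(k\zeta)_t|\le M\tau^{-\beta}z_n(t/\tau)\|k\|_2+o(s_n).\tag{9}$$

Any other time is within $b/\ell$ of the grid. By Lemma 1(b), shifting $k$ by $j\le b/\ell$ places changes it by a vector of squared norm $\lesssim j^2/b^3+j/b^2\lesssim1/(b\ell)$. Lemma 4(a) with $x=2\log\tau$ bounds all the resulting increments by $O\{(n\pi b)^{-1/2}\}+o(s_n)=o(s_n)$. So (9) holds at all interior times.

With $z=z_n(t/\tau)$, Lemma 1 gives
$$\operatorname{bias}(k)+z\|k\|_2\le\max(1,z/\hat z)\,\Omega_I(\hat z)\le\max(z/\hat z,\hat z/z)(1+CK^{-\gamma})\,\Omega(z).$$
For large $K$ this is at most $(1+\epsilon)\Omega(z)$. Together with (8) and (9), this proves the claim at interior times.

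**Step 5: boundary times.** There are $O(b)$ boundary times, so the grid of Step 4 needs only $O(\ell)$ points for them. Taking $x=\sqrt\ell$ on this grid, and bounding increments as before, shows that the noise term in (8) is $o_P(s_n)$. By Lemma 1(a,b),
$$\operatorname{bias}(k)\le C\Omega(\hat z/K)\le C'K^{-2/3}\Omega(\hat z).$$
For large $K$ this is at most $\Omega\{z_n(t/\tau)\}$. ∎

## S4 Proof of Theorem 2

Inequality (4) follows by applying Theorem 1 along a sequence of laws that nearly attains the infimum, and coupling the empirical process with $G$ in sup-norm. The last assertion follows from (3) by a diagonal argument. It remains to prove (3).

Fix an estimator $\theta^*$, a number $\eta\in(0,1/10)$, and points $u_1<\dots<u_J$ in $(0,1)$. Put $t_j=\lceil u_j\tau\rceil$ and $\Gamma_J=(\Gamma(u_i,u_j))_{i,j}$. It suffices to argue along subsequences, so we may assume that either $r_n\gtrsim n^{-1/2}$ or $\sqrt n\,r_n\to0$. We treat the first case, and return to the second in Step 5. Write $\theta_P=M\tau^{-\beta}f_0+o(s_n)$ with $f_0\in\kappa\mathcal H$.

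**Step 1: windows with little effect on the future.** Apply Lemma 1(d) with $z=z_n(u_j)$ inside $U_j=[t_j,t_j+\tau/\ell]$. By (6), $U_j$ contains at least $e^{(1-\eta/3)\ell}$ windows with the required separation. Denote the set of times in window $i$ by $I_i$, its center by $t_i^*$, and its two functions by $e_i,f_i$.

Let $\Pi_iV=\sum_{k\in I_i}(E[V\mid\mathcal F_{k+1}]-E[V\mid\mathcal F_k])$. These are mutually orthogonal projections, so $\sum_i\|\Pi_iV\|^2\le\|V\|^2$. Let $\mathcal T$ be a set of $\lceil e^{\eta\ell/3}\rceil$ nearly equally spaced times in $[1,\tau]$.

In each $U_j$, keep the $n_0=\lfloor e^{(1-\eta)\ell}\rfloor$ windows with the smallest values of $\sum_{t\in\mathcal T}\|\Pi_i\psi_t\|^2$, and discard the others. The retained windows satisfy
$$\sum_i\sum_{t\in\mathcal T}\|\Pi_i\psi_t\|^2\lesssim e^{-\eta\ell/3}.\tag{10}$$
By (6), $\tau/b\lesssim\sqrt n$, so $n_0\lesssim n^{1/2-\eta/3}$. Put $\nu=n^{-1/4-\eta/8}$. Then
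$$r_n^2\pi bn_0\asymp n_0\ell/n\lesssim\nu^2,\qquad s_n=o(\nu).\tag{11}$$

Independently for each window, draw $(a_i,\xi_i)$ as follows. With probability $c_0$ the window is *active*: $a_i=1$ and $\xi_i$ is a uniform sign. Otherwise $a_i=-c_0/(1-c_0)$ and $\xi_i=0$. Both variables have mean zero. Define
$$x(t)=(1-2\eta)M\tau^{-\beta}\sum_i(a_ie_i+\xi_if_i)(t).$$
Then $|x(t)|\lesssim r_n$, and
$$\xi_ix(t_i^*)\ge(1-3\eta)\rho_n(u_j)\quad\text{for active windows in }U_j.\tag{12}$$

**Step 2: perturbing the outcomes.** Sums and products over times now run over the retained windows. Lemma 2(b) and (11) give $r_n\pi\sum|\zeta_t|=O_*(n^{-\eta/4})$. Define
$$\bar\zeta_t=\zeta_t\,1\Big\{W_t\le n^{\eta/20},\ r_n\pi\sum_{s<t}|\zeta_s|\le n^{-\eta/5}\Big\}.$$
These are martingale differences that do not depend on $(a,\xi)$. Outside a rare event, they all equal $\zeta_t$. Put
$$y_t=x(t)\bar\zeta_t/v_t,\qquad S=\sum_ty_t,\qquad D_\xi=\prod_t(1+y_t).$$
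We have the deterministic bounds $|y_t|\lesssim r_nn^{\eta/20}$ and $\sum|y_t|=o(1)$. So $D_\xi$ is a probability density with respect to $P$, and $\|D_\xi-1\|_\infty\to0$.

By (11), the predictable variation of $S$ is $\lesssim\nu^2W^{*2}$, and its jumps are $\lesssim\nu W^*$. Thus $S=O_*(\nu)$ and $\sum y_t^2=O_*(\nu^2)$. Expanding the logarithm of the product gives
$$D_\xi=1+S+O_*(\nu^2).\tag{13}$$

We claim that, in probability over $(a,\xi)$,
$$\max_{1\le t\le\tau}|E[S\psi_t]|=o(n^{-1/2}).\tag{14}$$
The part $S_i$ of $S$ that comes from window $i$ satisfies $\|S_i\|^2\lesssim\ell/n$. For any fixed $V$, the terms $\sqrt nE[S_iV]$ are independent and centered over $(a,\xi)$, and are bounded by $C\sqrt\ell\,\|\Pi_iV\|$.

On $\mathcal T$, (14) therefore follows from (10) and Chebyshev's inequality. By Hoeffding's inequality and Lemma 2(a), the process $\sqrt{n/\ell}\,E[S\psi_t]$ satisfies Lemma 4(b) with $\lambda=0$. Its oscillation between points of $\mathcal T$ is $O_P(e^{-c\ell})$. This proves the claim.

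Call a draw *good* if (14) holds with a suitable fixed deterministic bound. By Fubini's theorem, we can fix $(a_i)$ so that each $U_j$ contains at least $c_0n_0/2$ active windows, and the signs are good with probability tending to one. From now on only these signs are random.

**Step 3: adding a root-$n$ perturbation.** Let $\chi\in\mathbb R^J$ be the vector $(\psi_{t_j})_j$, truncated at $\pm n^{\eta/20}$ and then centered. For fixed $h\in\mathbb R^J$ and good $\xi$, set
$$D_{\xi,h}=D_\xi(1+n^{-1/2}h^\top\chi)/c_{\xi,h},$$
where $c_{\xi,h}$ is the normalizing constant. By (13) and (14), uniformly over good $\xi$,
$$E[D_\xi\chi]=o(n^{-1/2}),\quad c_{\xi,h}=1+o(1/n),\quad D_{\xi,h}=1+S+n^{-1/2}h^\top\chi+O_*(\nu^2).\tag{15}$$

To apply Lemma 3, put $\nu'=n^{\eta/20}\nu$, so that $\nu'^2=o(n^{-1/2})$. We have $E[D_{\xi,h}\mid\mathcal F_k]=E[D_\xi\mid\mathcal F_k]\{1+O(n^{\eta/20-1/2})\}$. Hence the relative increments of this density martingale are at most $\nu'$ in absolute value. Since $D_{\xi,h}-1=O_*(\nu)$ and $D_{\xi,h}\ge1/2$, their conditional variances sum to $O_*(\nu^2)$.

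Stop the density martingale just before that sum would exceed $\nu'^2$, and let $Q_{\xi,h}$ be the resulting law. Stopping is a rare event, so $Q_{\xi,h}^n$ and $(D_{\xi,h}P)^n$ differ by $o(1)$ in total variation. The stopped density is uniformly $1+o(1)$, and Lemma 3 gives
$$\max_t|\theta_{Q_{\xi,h}}(t)-Q_{\xi,h}\varphi_t|=o(n^{-1/2}).$$

For $q>1$ close enough to one, $\|\varphi_t\|_q\lesssim\pi^{1/q-1}\lesssim n^{\eta/20}$. By Hölder's inequality, the remainder in (15) contributes $o(n^{-1/2})$ to $Q_{\xi,h}\varphi_t$. Changes on rare events are negligible, since $\|\varphi_t\|_4$ is polynomially bounded. In particular, $E[S\zeta_t]=x(t)+o(n^{-1/2})$. Using (14), A2 and A4, we obtain, uniformly in $t$ and good $\xi$,
$$\theta_{Q_{\xi,h}}(t)=\theta_P(t)+x(t)+n^{-1/2}\sum_jh_j\Gamma(u_j,t/\tau)+o(s_n).\tag{16}$$

By Lemma 1(d) and convexity, $\theta_P+x$ belongs to $\Theta(\{1-2\eta(1-\kappa)\}M,o(1))$. The continuous function $\sum_jh_j\Gamma(u_j,\cdot)$ is within $\delta/2$ of a fixed smooth function. After multiplication by $n^{-1/2}$, the seminorm of that function tends to zero. Therefore $Q_{\xi,h}\in\mathcal Q_n(\delta)$ for large $n$.

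Let $\mathbb M_h$ be the joint law of the signs and the sample, where the signs are uniform and the sample has law $(D_{\xi,h}P)^n$. For bad $\xi$, use $D_\xi$ instead. By (15) and Lyapunov's theorem, under $\mathbb M_0$,
$$\log\frac{d\mathbb M_h}{d\mathbb M_0}=h^\top\sqrt n\,\mathbb P_n\chi-\tfrac12h^\top\Gamma_Jh+o_P(1),\qquad\sqrt n\,\mathbb P_n\chi\rightsquigarrow N(0,\Gamma_J).\tag{17}$$
In particular, $\mathbb M_h$ is contiguous to $\mathbb M_0$.

**Step 4: many signs remain uncertain.** In an active window write $y_t=y_t^e+\xi_iy_t^f$, according to the contributions of $e_i$ and $f_i$. Put $y_t'=y_t^f/(1+y_t^e)$, so that $1+y_t=(1+y_t^e)(1+\xi_iy'_t)$. Let $\Lambda_i^\pm$ be the product of $1\pm y_t'$ over all subjects and all $t\in I_i$.

The likelihood factorizes over windows. Under $\mathbb M_0$, the signs are therefore independent given the data, and the less likely value of $\xi_i$ has posterior probability
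$$\omega_i=\min(\Lambda_i^+,\Lambda_i^-)/(\Lambda_i^++\Lambda_i^-).$$
We show that, for each $j$,
$$\sum_{i\text{ active in }U_j}\omega_i\to\infty\quad\text{in }\mathbb M_0\text{-probability}.\tag{18}$$

Let $\mathbb M^{(i)}$ be the law of the sample when $\xi_i$ is replaced by zero. Let $\mathcal G_i$ be generated by all subjects' $\mathcal F_t$, where $t$ is the first time in $I_i$. The laws $\mathbb M^{(i)}$ and $\mathbb M_0$ agree on $\mathcal G_i$, and
$$\mathbb M_0[\omega_i\mid\mathcal G_i]=\tfrac12\,\mathbb M^{(i)}[\min(\Lambda_i^+,\Lambda_i^-)\mid\mathcal G_i].$$

Under $\mathbb M^{(i)}$, given the other signs, the subjects are independent with density $1+o(1)$ relative to $P$. The $y_t'$ are martingale differences under this law. Summing over subjects and $t\in I_i$, the definition (2) gives
$$\mathbb M^{(i)}\Big[\sum y_t'^2\Big]\le(1+o(1))\,2(1-2\eta)^2\ell.$$
Each subject contributes at most one to this sum of squares. By Chebyshev's inequality, $\sum y_t'=O_P(\sqrt\ell)$, and $\sum y_t'^2$ exceeds the displayed bound by at most $O_P(\sqrt\ell)$. Since $\max|y_t'|\to0$, the event
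$$\min(\log\Lambda_i^+,\log\Lambda_i^-)\ge-(1-2\eta)\ell$$
has $\mathbb M^{(i)}$-probability tending to one, uniformly in $i$.

By Markov's inequality, with $\mathbb M_0$-probability tending to one, its conditional $\mathbb M^{(i)}$-probability given $\mathcal G_i$ is at least $1/2$ for at least half of the active windows in $U_j$. In that case
$$\sum_i\mathbb M_0[\omega_i\mid\mathcal G_i]\gtrsim n_0e^{-(1-2\eta)\ell}\to\infty.$$
Since $e^{-\omega}\le1-\omega/2$ on $[0,1]$, the process $\exp\{\sum_i(\tfrac12\mathbb M_0[\omega_i\mid\mathcal G_i]-\omega_i)\}$, taken in time order, is a supermartingale. This proves (18).

**Step 5: the two errors add.** Let $T_j$ be a weighted median of the values $\theta^*(t_i^*)-\theta_P(t_i^*)$ over the active windows in $U_j$, with weights $\omega_i$. It is a function of the data and does not depend on $h$. Put
$$c_j=n^{-1/2}(\Gamma_Jh)_j,\qquad d_j=B_n(u_j)+\eta s_n-(1-3\eta)\rho_n(u_j).$$

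Suppose that $\xi$ is good and that the band $\theta^*\pm B_n$ covers $\theta_{Q_{\xi,h}}$. By (16) and equicontinuity, for large $n$ every active window in $U_j$ satisfies
$$|\theta^*(t_i^*)-\theta_P(t_i^*)-c_j-x(t_i^*)|\le B_n(u_j)+\eta s_n.$$
If $T_j-c_j>d_j$, then (12) forces $\xi_i=1$ in every window whose value is at least the median. If $T_j-c_j<-d_j$, it forces $\xi_i=-1$ in every window whose value is at most the median.

Under $\mathbb M_0$, given the data, each of these two sign patterns has probability at most $\exp(-\frac12\sum\omega_i)$. By (18) and contiguity, both patterns have vanishing probability under $\mathbb M_h$. Hence, for each fixed $h$,
$$\operatorname{cov}_\delta(\theta^*,B_n)\le\mathbb M_h\{|T_j-c_j|\le d_j\text{ for all }j\}+o(1).\tag{19}$$

In the case $\sqrt n\,r_n\to0$, use no windows, so that $D_\xi=1$. Take $T_j=\theta^*(t_j)-\theta_P(t_j)$. Step 3 is unchanged, and (19) follows directly from (16), because $\rho_n=o(s_n)$.

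Pass to a subsequence along which $\sqrt n\,d_j\to\bar d_j\in[-\infty,\infty]$ for each $j$. We apply the Hájek–Le Cam minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) to the experiments in (17). For any statistics $T$ and any lower semicontinuous, symmetric loss $L\geq0$ with convex sublevel sets, it gives
$$\sup_{H\text{ finite}}\liminf_n\max_{h\in H}\mathbb M_h\,L(\sqrt n\,T-\Gamma_Jh)\ge E\,L\{N(0,\Gamma_J)\}.$$
Take $L$ to be the indicator of the complement of the closed rectangle with half-sides $\bar d_j+\eta$. Then (19) yields
$$\begin{aligned}\limsup_n\operatorname{cov}_\delta(\theta^*,B_n)&\le\Pr\{|G(u_j)|\le\bar d_j+\eta\text{ for all }j\}\\&\le\liminf_n\Pr\{n^{-1/2}|G(u_j)|+\rho_n(u_j)\le B_n(u_j)+C\eta s_n\text{ for all }j\}.\end{aligned}$$
Here $C$ depends on neither $\eta$ nor the points $u_j$.

The process $G$ has continuous paths, and $B_n/s_n$ and $\rho_n/s_n$ are equicontinuous. We could therefore have chosen the $u_j$ so finely that the last probability is at most $\mathcal C_n\{B_n+(C+1)\eta s_n\}+\eta$ for all $n$. Since $\eta$, the estimator and the initial subsequence were arbitrary, (3) follows. ∎

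## S5 Proofs of the corollaries

*Corollary 1.* Since $\ell\to\infty$ and $\pi\le1$, the first term in the definition of $r_n$ is always of larger order than $n^{-1/2}$. The second term is $O(n^{-1/2})$ exactly when $\pi\tau\gtrsim\ell n^{1/(2\beta)}$, and this forces $\ell\asymp\log n$. Thus $\sqrt n\,r_n$ tends to zero, stays bounded away from zero, or tends to infinity when the stated ratio tends to infinity, stays bounded, or tends to zero, respectively.

Part 1 now follows from Theorem 1. For part 2, apply (3) with $B_n=x/\sqrt n$ and small $\epsilon$. If the ratio is bounded, the coverage is at most $\Pr(\sup|G|\le x-c)+o(1)$, for some $c>0$ not depending on $x$. For a suitable $x$, this is below the coverage implied by the limit $G$. If the ratio tends to zero, the coverage tends to zero for every $x$.

In part 3, $z_n\to0$ and $\ell=\log\tau$ eventually, so Lemma 1(b) applies. In part 4, the extremal function is $(\Omega-|x|)_+$. Thus $\sum_j(\Omega-|j|)_+^2=z^2$, and $\Omega(z)\sim(3z^2/2)^{1/3}$. Substitute this and $\ell\sim(\log N)/3$ into (2). ∎

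*Corollary 2.* By Lemma 1(a,c) and Step 2 of Section S3, $\hat\rho/\rho_n$ is uniformly as close to one as desired for large $K$, with probability tending to one. By A3, the empirical covariance of the $K$ variables $\hat\psi_{\lceil j\tau/K\rceil}$ is consistent.

The supremum norm of a centered continuous Gaussian process has support $[0,\infty)$ or $\{0\}$, so its quantile function is continuous. Hence $\hat c_\alpha$ converges in probability to a limit, and this limit tends to $c_\alpha$ as $K\to\infty$. Theorem 1 now gives the coverage and the width.

For the narrower band, apply (3) with $\epsilon/2$. Its worst-case coverage is at most $\Pr(\sup|G|\le c_\alpha-\epsilon/2)+o(1)$, and this probability is less than $1-\alpha$. ∎
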